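# Counting Edges, Triangles and Larger Subgraphs in Scale-Free Random Networks via Common Neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crawler of an online social network pays one API call for each neighbor list that it reads. We determine, up to polylogarithmic factors, how many calls are needed to count subgraphs in a scale-free random network with $n$ nodes and degree exponent $\gamma\in(2,3)$. Edges are independent, and their unknown probabilities are arbitrary within a constant factor of the Chung–Lu probabilities. The crawler knows $\gamma$ and this factor. The answer is the same for edges, triangles and every larger fixed connected subgraph:
$$Q=n^{(\gamma-2)^2/(\gamma-1)}.$$
From any seed in the largest component, $Q\cdot\mathrm{polylog}(n)$ calls give $(1\pm o(1))$-estimates of the counts in that component. From a low-degree seed, $o(Q)$ calls do not give even a constant-factor estimate of any of them. If two nodes with degrees of the order of the maximum are known, then $\mathrm{polylog}(n)$ calls suffice for every fixed connected subgraph on at least three nodes. The results also hold for induced subgraphs when the edge probabilities are bounded away from 1.

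**Keywords:** Graph crawling · Subgraph counting · Scale-free networks · Query complexity

## 1 Introduction

Counts of edges, triangles and larger connected subgraphs (graphlets) are among the basic statistics of a network. For an online social network (OSN), an outside analyst must obtain them through an application programming interface (API) that returns the friends of one user at a time. Calls are rate-limited, so the cost that matters is their number.

Wu, Long, Fu and Chen [1] estimate edge and triangle counts in this setting without knowing the size of the network. They obtain the size from *common neighbors* of users sampled by a random walk, and they point to larger graphlets as unexplored. Their work leaves open how much common neighbors can save on the heavy-tailed networks for which the method is intended. Worst-case bounds do not answer this, because the hard instances for triangles hide a dense subgraph in a small part of the network.

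In this paper, we answer the question for sparse scale-free random networks with exponent $\gamma\in(2,3)$. Edges are independent, and each edge probability may be changed arbitrarily by a bounded factor, so the counts are not determined by the degrees. The cost turns out not to depend on the subgraph, up to polylogarithmic factors. It is the cost of seeing the first common neighbor that closes a cycle. Before that point, the crawler cannot tell the network from a much larger one. Shortly after it, common neighbors reveal all the high-degree nodes, and these carry almost all copies of every connected subgraph on three or more nodes.

Let $Q=n^{(\gamma-2)^2/(\gamma-1)}$. We prove the following.

- In this model, with $\gamma$ and the bounded factor known, $Q\cdot\mathrm{polylog}(n)$ calls suffice to count the edges, and the copies of any fixed connected graph, in the largest component (Theorem 3). Induced copies are covered if the edge probabilities are bounded away from 1.
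- Under the same assumptions, if two nodes with degrees of the order of the maximum are given, $\mathrm{polylog}(n)$ calls suffice for each such graph on at least three nodes (Theorem 2).
- From a low-degree seed, $\Omega(Q)$ calls are necessary for each count, even for a crude approximation. This holds for every choice of edge probabilities and every adaptive crawler that is correct on a slightly wider class of models (Theorem 4).
- The edge estimator needs no random model. It is correct on every connected graph with a known mixing bound, and its cost is governed by an explicit parameter of the graph (Theorem 1).

For example, $Q=n^{1/6}$ when $\gamma=5/2$. The earlier guarantees discussed below give $n^{1/3}$ for the size of the network and $n^{1/2}$ for triangles.

Section 2 reviews earlier work, and Section 3 sets up the model and the sampling tools. Section 4 presents the estimators, and Section 5 implements them and bounds their cost. Section 6 proves the lower bound, and Section 7 concludes. Deferred proofs are in the Appendix.

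## 2 Related Work

**Size estimation.** Katzir et al. [2] count repeated nodes among samples from the stationary distribution $\pi$. This takes order $1/\|\pi\|_2$ samples, which is $n^{(\gamma-2)/(\gamma-1)}$ in our model. Hardiman and Katzir [3] introduced common-neighbor estimators. The sample-size condition in [1, Theorem 2], for the walk on the original graph, also asks for at least order $n^{(\gamma-2)/(\gamma-1)}$ samples here. Worst-case bounds in related models appear in [4,5,6].

**Subgraph counting.** Random walk estimators are known for graphlet statistics [7] and for triangles [8]. Assadi et al. [9] count arbitrary subgraphs using random edges. With random edges and full neighbor lists, Tětek and Thorup [10] count $T$ triangles in an $m$-edge graph with $\tilde O(m/T^{2/3})$ calls, and they show that this is optimal in the worst case. In our model $T$ has order $n^{3(3-\gamma)/2}$ [11], so their bound is $\tilde O(n^{\gamma-2})$.

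**Scale-free networks.** Van der Hofstad, van Leeuwaarden and Stegehuis [11] found the typical degrees in a copy of a subgraph by solving an optimization problem. Lemma 3 below is a robust form of their principle that does not require a unique optimizer. Cardinaels et al. [12] use typical degrees to find a copy in linear time, given the whole graph. Avrachenkov et al. [13] detect high-degree nodes by how often they occur in neighbor lists, and a related greedy rule grows a core in [14,15]. Local exploration of these networks has also been analyzed for shortest paths [15,16].

We also use three classical ideas: bridge sampling [17], Knuth's estimator for the size of a search tree [18], and the Poisson coupling of a random graph with a branching process [19].

## 3 Problem, Background, and Sampling Algorithm

Nodes have $\ell$-bit identifiers. The crawler knows $\ell$ and the identifier of a seed. A call on a known identifier $v$ returns the neighbor set $N(v)$, and hence the degree $d_v$. As in [1], a call costs one unit whatever the length of the list, and counts refer to the largest component $G^*$.

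We write $m$ for the number of edges of $G^*$ and $d_{\max}$ for its maximum degree. For a fixed connected graph $H$ on $k\ge3$ nodes, $N_H$ is the number of copies of $H$ in $G^*$.

### 3.1 Scale-Free Networks

**Definition 1.** Let $2<\gamma<3$ and $0<a\le 1/2$. Give node $v\in\{1,\dots,n\}$ the weight $w_v=(n/v)^{1/(\gamma-1)}$, and put $q(x,y)=\min\{1,xy/n\}$. In a *$(\gamma,a)$-model*, each pair $uv$ is an edge independently with probability $p_{uv}$, where
$$a\,q(w_u,w_v)\le p_{uv}\le q(w_u,w_v)/a .$$
Identifiers are assigned by a uniformly random injection, and $\log_2 n\le\ell=O(\log n)$. In the *induced case*, $N_H$ counts induced copies and we also require $p_{uv}\le1-a$.

With these weights, the definition covers the Chung–Lu model [20], the Norros–Reittu model [19], and degree-corrected block models with affinities bounded above and below.

The degrees do not determine the counts. For instance, halving the probabilities among nodes with weights in $[\sqrt n,2\sqrt n]$ removes a constant fraction of the triangles. It changes every expected degree by only a factor $1-o(1)$.

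We fix $b\ge1$ and aim for relative error $\epsilon=\ell^{-b}$. We also fix $\sigma>0$, and call a node a *hub* if its degree is at least $\sigma d_{\max}$. The letters $c,C$ denote positive constants that depend only on $\gamma,a,H,b,\sigma$ and may change between occurrences. We write $x\asymp y$ for $cy\le x\le Cy$, and "polylog" for a quantity at most $\ell^C$. Our algorithms may use these constants. They are not given $n$, the weights or the $p_{uv}$. "With high probability" (whp) means with probability $1-o(1)$ as $n\to\infty$.

Put
$$\Delta=n^{1/(\gamma-1)},\qquad L=n/\Delta,\qquad Q=L^{\gamma-2},\qquad \nu(x)=nx^{1-\gamma}=(\Delta/x)^{\gamma-1}.$$
Thus $\Delta$ is the largest weight, and a node of weight $L$ is adjacent to a given hub with constant probability. Define
$$V(x)=\{v:w_v\ge x\},\qquad B(x)=\{v:x\le w_v<2x\},\qquad D(x)=\{v:d_v\ge x\}.$$
A *scale* is a power of two in $[1,\Delta]$. For $1\le x\le\Delta$, we have $\nu(x)/4\le|B(x)|\le|V(x)|\le\nu(x)$. Summing over scales gives
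$$\sum_{w_v\ge x}w_v\le Cnx^{2-\gamma},\qquad \sum_{w_v\le x}w_v^2\le Cnx^{3-\gamma}. \tag{1}$$

### 3.2 Regularity and Mixing

**Lemma 1.** *In a $(\gamma,a)$-model, the following hold whp.*

*(a) We have $m\le Cn$ and $d_v\le C(w_v+\ell)$ for all $v$. Also $d_v\ge cw_v$ whenever $w_v\ge\ell^2$.*

*(b) Let $x$ be any scale, and let $S,S'$ be any disjoint node sets with $|S|+|S'|\le k$, where $S'=\emptyset$ except in the induced case. Put $z=\nu(x)\prod_{u\in S}q(w_u,x)$. The number of nodes of $B(x)\setminus(S\cup S')$ adjacent to all of $S$ and none of $S'$ lies between $cz-C\ell$ and $Cz+C\ell$.*

*Proof.* See Appendix A. □

Part (a) gives
$$V(Cy)\subseteq D(y)\subseteq V(y/C)\qquad(y\ge\ell^2). \tag{2}$$
Since $\gamma>2$, the quantity $\nu(x)q(w_v,x)$ decreases geometrically along the scales. So part (b) gives
$$|N(v)\cap V(y)|\le C\nu(y)q(w_v,y)+C\ell^2\qquad(y\ge1). \tag{3}$$

Let $P$ be the lazy random walk on a connected graph, and let $\pi(v)=d_v/2m$. An integer $\tau\ge1$ is a *mixing bound* if $|P^\tau(u,v)-\pi(v)|\le\pi(v)/2$ for all $u,v$.

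**Lemma 2.** *In a $(\gamma,a)$-model, whp $G^*$ contains $V(\ell^{2/(3-\gamma)})$, has at least $n/\mathrm{polylog}$ edges, and has a polylog mixing bound.*

*Proof.* See Appendix B. □

### 3.3 Sampling Algorithm

A *walk sample* is the endpoint of a fresh lazy walk of $j\tau$ steps from the seed. Its law is pointwise within a factor $1\pm2^{-j}$ of $\pi$. Indeed, let $\Pi$ be the matrix with all rows equal to $\pi$. Then $P^{j\tau}-\Pi=(P^\tau-\Pi)^j$, whose $(u,v)$ entry is at most $2^{-j}\pi(v)$ in absolute value.

A *$y$-probe* is a random node $Y$ such that
$$c\,q(w_v,y)-\frac{C\ell^2}{\nu(y)}\le\Pr[v\in N(Y)]\le C\,q(w_v,y)+\frac{C\ell^2}{\nu(y)} \tag{4}$$
for all nodes $v$, except possibly two known hubs. Here the graph is fixed, and the probability is over $Y$.

For $\ell^2\le y\le\Delta/\ell$, any law on $D(y)$ within a constant factor of uniform is a $y$-probe without exceptions. To see this, note that by (2) the set $D(y)$ lies in $V(y/C)$ and contains $B(x)$ for a scale $x\asymp y$. Hence $|D(y)|\asymp\nu(y)$, and (4) follows from Lemma 1(b) and (3).

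A *$z$-list* is a known set $U(z)$ of identifiers with
$$D(z)\subseteq U(z)\subseteq V(cz).$$
The crawler need not have made calls on its members. If $\ell^2\le z\le\Delta/\ell$, a constant fraction of $U(z)$ lies in $D(z)$. Rejection sampling from a $z$-list therefore gives a $z$-probe at an expected cost of $O(1)$ calls per draw.

## 4 Estimators of $m$ and $N_H$

### 4.1 Estimator of $m$

This subsection applies to any connected graph. For a node $h$ and a number $x$, put $F(h,x)=\sum_{v\in N(h)}\min\{d_v,x\}$. Let $Y\sim\pi$, and let $Y'$ be a uniform neighbor of $h$. Then
$$E\big[\mathbf 1_{h\in N(Y)}\min\{1,x/d_Y\}\big]=\frac{F(h,x)}{2m},\qquad E\big[\min\{1,d_{Y'}/x\}\big]=\frac{F(h,x)}{x\,d_h}. \tag{5}$$
Both variables lie in $[0,1]$, and the ratio of their means determines $m$. We choose $h$ to be a common neighbor of many samples.

Let $\eta=\epsilon/10$. In round $r=1,2,\dots$, put $s=2^r$ and $\Upsilon_r=C_0\eta^{-2}(\ell+r)$, where $C_0$ is a large absolute constant. Draw walk samples $Y_1,\dots,Y_s$ whose law is within $1\pm\eta$ of $\pi$. Then do the following for each $x\in\{1,2,4,\dots,2^\ell\}$.

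1. Find the node $h$ that maximizes $X=\sum_i\mathbf 1_{h\in N(Y_i)}\min\{1,x/d_{Y_i}\}$.
2. Draw independent uniform neighbors $Y'_1,\dots,Y'_s$ of $h$, and compute $X'=\sum_i\min\{1,d_{Y'_i}/x\}$.
3. If $X,X'\ge\Upsilon_r$, stop and return $\hat m=x\,d_hX'/(2X)$.

The cost depends on
$$\omega(G)=\max_h\sum_{v\in N(h)}\min\Big\{\frac{d_v}{2m},\frac1{d_{\max}}\Big\}.$$

### 4.2 Estimator of $N_H$

An *embedding* is an injective map from $V(H)$ to $G^*$ that preserves edges, and in the induced case also non-edges. The number of embeddings is $M_H=|\mathrm{Aut}(H)|\,N_H$.

Let $I$ be the set of nodes of degree at least two in $H$, which we call *inner* nodes. Every other node is a leaf attached to an inner node. Let $r_i$ be the number of leaves attached to $i\in I$.

The *weight type* of an embedding is the vector $\mathbf x=(x_i)_{i\in I}$ of the weights of the images of the inner nodes, rounded down to powers of two. The *degree type* is defined in the same way from degrees. Put
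$$\mu(\mathbf x)=\prod_{i\in I}\nu(x_i)\,x_i^{r_i}\prod_{ij\in E(H[I])}q(x_i,x_j),$$
and let $\mu^*$ be the maximum of $\mu$ over vectors of scales.

**Definition 2.** A vector $\mathbf x$ is *$\Lambda$-balanced* if

- (B1) $x_i\ge L/\Lambda$ for all $i\in I$, and
- (B2) the edges $ij$ of $H[I]$ with $x_ix_j<n/\Lambda^2$ form a matching.

*Example 1.* For a triangle and polylogarithmic $\Lambda$, the vectors $(\sqrt n,\sqrt n,\sqrt n)$ and $(\Delta,L,L)$ are balanced, while $(L,L,L)$ is not.

We will show that almost all embeddings are balanced. In a balanced embedding, each inner node has at most one improbable edge to another inner node. That edge can be read from a neighbor list, and the other edges occur by chance with probability $1/\mathrm{polylog}$.

Let $\Lambda$ be a polylogarithmic power of two, fixed in Lemma 4. For now, assume that we have a number $\hat\Delta\asymp\Delta$, and hence estimates $\hat n=\hat\Delta^{\gamma-1}\asymp n$ and $\hat L=\hat n/\hat\Delta\asymp L$.

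Let $\mathcal T$ be the set of vectors of powers of two, each at most $C\hat\Delta$, that are $C\Lambda$-balanced when $\hat n,\hat L$ replace $n,L$. By Lemma 1(a), we can choose $C$ so that every embedding with a $\Lambda$-balanced weight type has its degree type in $\mathcal T$. All members of $\mathcal T$ are $\Lambda'$-balanced for some $\Lambda'\asymp\Lambda$, and $|\mathcal T|=O(\ell^k)$. Assume also that we have a $z$-list for every coordinate $z$ occurring in $\mathcal T$. Section 5 constructs these lists.

A *trial* for $\mathbf x\in\mathcal T$ visits the inner nodes in decreasing order of $x_i$, and then the leaves. At node $j$, it forms the candidate set
$$\mathcal C_j=\begin{cases}U(x_j)\cap\bigcap_{i<j,\ ij\in E(H)}N(v_i)&\text{if } j\in I,\\ N(v_i)&\text{if } j\text{ is a leaf attached to } i,\end{cases}$$
where $i<j$ refers to the visiting order. It picks $v_j\in\mathcal C_j$ uniformly and makes a call on $v_j$.

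The trial returns $Z_{\mathbf x}=0$ at once if $\mathcal C_j$ is empty, or if $j\in I$ and $d_{v_j}\notin[x_j,2x_j)$. At the end, it returns $Z_{\mathbf x}=\prod_j|\mathcal C_j|$ if $j\mapsto v_j$ is an embedding, and $0$ otherwise. A trial costs at most $k$ calls.

The estimator $\hat N_H$ is the average of independent copies of $\sum_{\mathbf x\in\mathcal T}Z_{\mathbf x}$, divided by $|\mathrm{Aut}(H)|$.

### 4.3 Accuracy Analysis

**Theorem 1.** *Let $G$ be any connected graph with at least one edge and a known mixing bound $\tau$, and let $\epsilon\in(0,1)$ be arbitrary. With probability at least $1-2^{-\ell}$, the algorithm of Section 4.1 returns $\hat m\in(1\pm\epsilon)m$, and the number of calls is*
$$O\Big(\frac{\tau}{\epsilon^2\,\omega(G)}\big(\ell+\log(1/\epsilon)\big)^2\Big).$$

*Proof.* See Appendix C. □

**Lemma 3.** *In a $(\gamma,a)$-model, the following hold whp.*

*(a) $M_H\ge\mu^*/\ell^{K_0}$ for a constant $K_0$, and $\mu^*\ge cn^{(3-\gamma)/2}$.*

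*(b) For a given power of two $\Lambda\ge2$, at most $\ell^{k+1}\Lambda^{\gamma-3}\mu^*$ embeddings have a weight type that is not $\Lambda$-balanced.*

*Proof.* See Appendix D. □

**Lemma 4.** *Let $\Lambda$ be the least power of two with $\Lambda^{3-\gamma}\ge2\ell^{K_0+k+1}/\epsilon$. Suppose that $G$ satisfies Lemmas 1 and 3, and that $\hat\Delta$ and the lists of Section 4.2 are given. Then polylog many trials give $\hat N_H\in(1\pm\epsilon)N_H$ whp.*

*Proof.* Since $U(x_j)\supseteq D(x_j)$, a trial can produce every embedding of degree type $\mathbf x$. It does so with probability $1/\prod_j|\mathcal C_j|$. Hence $E[Z_{\mathbf x}]$ is the number of these embeddings. By Lemma 3 and the choice of $\Lambda$,
$$(1-\epsilon/2)M_H\le E\sum_{\mathbf x\in\mathcal T}Z_{\mathbf x}\le M_H.$$

Next we bound $Z_{\mathbf x}$. If an inner node $j$ has no earlier neighbor, then $|\mathcal C_j|\le C\nu(x_j)$. Otherwise, let $i$ be its earlier neighbor with the smallest $x_i$. Since $x_i\ge x_j$ and $1\le x_j\le C\Delta$,
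$$\nu(x_j)q(x_i,x_j)\ge\min\{\nu(x_j),x_j^{3-\gamma}\}\ge c.$$
The trial has not stopped, so $w_{v_i}\le Cx_i$. Thus (3) gives $|\mathcal C_j|\le C\ell^2\nu(x_j)q(x_i,x_j)$. By (B2), every other earlier neighbor $i'$ satisfies $q(x_{i'},x_j)\ge\Lambda'^{-2}$. In both cases,
$$|\mathcal C_j|\le\mathrm{polylog}\cdot\nu(x_j)\prod_{i<j,\ ij\in E(H)}q(x_i,x_j).$$

A leaf attached to $i$ has at most $2x_i$ candidates. Multiplying these bounds gives $Z_{\mathbf x}\le\mathrm{polylog}\cdot\mu(\mathbf x)$. Capping the coordinates at the largest scale changes $\mu$ by a constant factor, so $\mu(\mathbf x)\le C\mu^*$. By Lemma 3(a), we always have $\sum_{\mathbf x}Z_{\mathbf x}\le\mathrm{polylog}\cdot M_H$. Hoeffding's inequality completes the proof. □

## 5 Implementation Details and Cost Analysis

Fix a graph satisfying Lemmas 1–3. All probabilities in this section are over the choices of the crawler. Markov's inequality turns expected costs into costs that hold whp, at the price of a factor $\ell$.

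### 5.1 Building the Lists from Two Hubs

A few nodes of degree $y$ reveal, as their common neighbors, all nodes of degree at least about $n/y$.

**Lemma 5.** *Suppose that $\hat n\asymp n$ is known, that $\ell^2\le z\le C\Delta$, and that $\ell^3/\nu(y)\le yz/n\le C$. Then $t=\lceil\ell^2\hat n/(yz)\rceil$ independent draws of a $y$-probe give a $z$-list with probability $1-e^{-\Omega(\ell^2)}$.*

*Proof.* For each node, count how many of the $t$ neighbor lists contain it. The error term in (4) contributes $O(t\ell^2/\nu(y))=O(\ell)$ to the expected count.

By (2) and (4), every non-exceptional node of $D(z)$ has expected count at least $c_1\ell^2$, for some constant $c_1>0$. For a small enough constant $c_2$, every node of weight below $c_2z$ has expected count at most $c_1\ell^2/4$. Keep the nodes with count at least $c_1\ell^2/2$, and add the exceptional hubs. Chernoff's inequality and a union bound finish the proof. □

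Suppose that two distinct hubs $h,h'$ are given, and put $\hat\Delta=d_h$. We claim that a uniform element of
$$J=N(h)\cap N(h')\cap D(\hat L)$$
is an $\hat L$-probe.

Choose a scale $x\asymp L$ with $B(x)\subseteq D(\hat L)$. Then $q(w_h,x)$ and $q(w_{h'},x)$ are at least $c$. Lemma 1(b) with $S=\{h,h'\}$ gives $|J|\asymp\nu(L)$. With $S=\{h,h',v\}$, it gives the lower bound in (4). The upper bound follows from (3).

Each draw from $J$ costs $O(1)$ expected calls by rejection, because Lemma 1(b) also gives
$$|N(h)\cap N(h')|\le C\sum_{\text{scales }x}\nu(x)\min\{1,x/L\}^2+C\ell^2\le C\nu(L).$$
The last step holds because the terms decay geometrically on both sides of $L$ when $2<\gamma<3$.

Put $\Gamma=\ell\Lambda$ and $\Theta=(\Gamma\ell^4)^{1/(\gamma-2)}$. We apply Lemma 5 in three stages.

1. The probe on $J$ gives a $z$-list for any $z\in[\hat\Delta/\Theta,C\hat\Delta]$ with $O(\ell^2\Theta)$ draws. The lemma applies because $\nu(L)=n^{3-\gamma}$.
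2. The list at $y_0=\hat\Delta/\Theta$ gives a $y_0$-probe. This gives a $z$-list for any $z\in[\hat L/\Gamma,\Theta\hat L]$ with $O(\ell^2\Theta\Gamma)$ draws. The lemma applies because $\nu(y_0)y_0z/n\ge c\Theta^{\gamma-2}/\Gamma=c\ell^4$.
3. Let $y_j=2^{-j}y_0$ and $z_j=\hat n/y_j$. Use the $y_j$-probe to build a $z_j$-list, and then use the $z_j$-probe to build a $y_{j+1}$-list. Continue until both sequences have crossed $\sqrt{\hat n}$. Each application has $yz\asymp n$ and $\nu(y)\ge c\ell^4$, and takes $O(\ell^2)$ draws.

The constants do not deteriorate during stage 3. Every probe there is exactly uniform on a set $D(y)$, whichever list was used to sample it.

A $z$-list also serves for all values in $[z,2z]$. Hence $O(\ell)$ applications of Lemma 5 cover the range $[\hat L/\Gamma,C\hat\Delta]$, which contains every coordinate in $\mathcal T$. Together with Lemma 4, this proves the following.

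**Theorem 2.** *Fix $\gamma,a,b,\sigma$ and a connected graph $H$ on at least three nodes. There is a crawler such that, in every $(\gamma,a)$-model, the following holds whp over the graph. Given any two distinct hubs, the crawler whp makes polylog many calls and returns $\hat N_H\in(1\pm\ell^{-b})N_H$. The same holds for induced copies if all $p_{uv}\le1-a$.*

### 5.2 Starting from an Arbitrary Seed

We first run the edge estimator with the mixing bound of Lemma 2. Let $x$ be the scale in $[L,2L)$. By Lemma 1, node 1 has at least $c\nu(L)$ neighbors in $B(x)$. Each of them contributes at least $cL/n$ to the sum defining $\omega$. Therefore
$$\omega(G^*)\ge c\,\nu(L)L/n=c/Q,$$
and Theorem 1 gives $\hat m$ with $Q\cdot\mathrm{polylog}$ calls.

Next we find two hubs. Put $y=\hat m^{(\gamma-2)/(\gamma-1)}$. By Lemmas 1 and 2, we have $L/\mathrm{polylog}\le y\le CL$ and $D(y)\subseteq V(G^*)$.

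Draw a walk sample $Y$. Reject it if $d_Y<y$, and otherwise accept it with probability $y/d_Y$. An accepted sample is uniform on $D(y)$ up to a constant factor, so it is a $y$-probe. The acceptance probability is at least
$$\frac{y|D(y)|}{4m}\ge cy^{2-\gamma}\ge \frac cQ.$$

Put $\rho=q(\Delta,y)$, so that $\rho\asymp y/L\ge1/\mathrm{polylog}$. Draw a polylogarithmic number $t\ge\ell^2/\rho$ of accepted samples. Select the two nodes that occur in the most neighbor lists.

The error term in (4) is $n^{-\Omega(1)}$ here. Nodes 1 and 2 have weights at least $\Delta/2$, so whp each occurs at least $c_1t\rho$ times, for some constant $c_1>0$. For a small enough $c_2$, whp no node of weight below $c_2\Delta$ occurs this often. Thus both selected nodes are hubs for a suitable constant $\sigma$, and Theorem 2 applies.

**Theorem 3.** *Fix $\gamma,a,b$ and a connected graph $H$ on at least three nodes. There is a crawler such that, in every $(\gamma,a)$-model, the following holds whp over the graph. From any seed in $G^*$, the crawler whp makes at most*
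$$n^{(\gamma-2)^2/(\gamma-1)}\cdot\mathrm{polylog}$$
*calls and returns $(1\pm\ell^{-b})$-estimates of $m$ and $N_H$. The same holds for induced copies if all $p_{uv}\le1-a$.*

**Remark.** The bound for edges survives adversarial changes. Add arbitrary edges to $G^*$, increasing $m$ and $d_{\max}$ by at most constant factors. Then $\omega$ falls by at most a constant factor. Given a mixing bound $\tau$ for the new graph, Theorem 1 counts its edges with $\tau Q\cdot\mathrm{polylog}$ calls.

## 6 A Matching Lower Bound

The *transcript* of a crawler consists of the seed identifier, its random choices, its calls and their answers.

**Theorem 4.** *Fix an integer $K\ge2$. Take any $(\gamma,a)$-model on $n$ nodes and a seed of weight $w=o(L)$. There is a $(\gamma,a/8)$-model on $n'=n^K$ nodes, with all edge probabilities at most $1/2$ and a seed of weight in $[w,2w]$, with the following property. If both models use the same identifier length, then the transcripts of any crawler making $s=o(Q)$ calls on them are at total variation distance $o(1)$.*

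*Proof.* **The larger model.** Call a node $u$ of the first model *light* if $w_u\le aL/8$. For a pair with a light endpoint, $p_{uv}\le1/8$. So $\lambda_{uv}=-\ln(1-p_{uv})$ lies in $[p_{uv},2p_{uv}]$.

Put $R=n'/n$, and give node $j$ of the second model the *class* $\lceil j/R\rceil$. In the first model, each node is its own class. A node of class $u\ge2$ in the second model has weight in $[w_u,2w_u]$. The nodes of class 1 have total weight $O(R\Delta)$.

For a pair of nodes in the second model, let $q'$ be the value of $q$ computed from their weights and $n'$. If their classes $u,v\ge2$ are distinct and one of them is light, join the pair with probability $1-e^{-\lambda_{uv}/R}$. This lies in $[aq'/8,2q'/a]$. Join every other pair with probability $q'/2$. The result is a $(\gamma,a/8)$-model with all probabilities at most $1/2$. Its seed is any node in the class of the original seed.

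**An ideal tree.** Since $s^{1/(\gamma-2)}=o(L)$, we can choose $y=o(L)$ such that $w=o(y)$ and $s=o(y^{\gamma-2})$. We may assume that the crawler never repeats a call.

Run the crawler on the following random tree, whose root has the class of the seed. A call on a node of class $u$ creates, independently for each $v\notin\{1,u\}$, a $\mathrm{Poisson}(\lambda_{uv})$ number of children of class $v$. They receive fresh random identifiers. We abort if a call would bring the total weight of the called classes above $y$. In particular, only light classes are expanded.

Given the number of children, their classes are independent. Each equals $v$ with probability at most $Cw_v/n$, because $\lambda_{uv}\asymp w_uw_v/n$ and $\sum_v\lambda_{uv}\asymp w_u$.

The transcript and the classes of the called nodes give no further information about the class of an uncalled node. So the bound $Cw_v/n$ also holds, conditionally, for each node that the crawler selects after the root.

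By (1), the probability of ever selecting a class of weight above $y$ is $O(sy^{2-\gamma})=o(1)$. The expected total weight of the other selected classes is $w+O(sy^{3-\gamma})=o(y)$. Hence whp we do not abort.

The expected number of children created is $O(y)$, so whp it is at most $t=\sqrt{yL}=o(L)$. Now reveal all classes in order of creation. Each still has conditional law at most $Cw_v/n$. By (1), $\sum_vw_v^2\le C\Delta^2$. So the probability of a repeated class among the root and the first $t$ children is at most
$$Ct^2\sum_v\frac{w_v^2}{n^2}+\frac{Ct\Delta}{n}=O\Big(\frac{t^2}{L^2}+\frac tL\Big)=o(1).$$

**The coupling.** In either model, expose a pair when its first endpoint is called. If its probability is $p$, draw a Poisson variable of mean $-\ln(1-p)$, and declare an edge when this variable is positive. For pairs already exposed, draw such variables too and ignore them.

For a called node of class $u$, the variables toward class $v\notin\{1,u\}$ sum to a $\mathrm{Poisson}(\lambda_{uv})$ variable in both models. Couple this sum with the number of children of class $v$ in the tree.

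The variables toward classes $1$ and $u$ have total mean $O(w_u\Delta/n)=O(w_u/L)$. The probability that one of them is positive before an abort is therefore $O(y/L)=o(1)$.

If none of them is positive, no class repeats, and there is no abort, then the answers are exactly those of the tree. Both transcripts are thus within $o(1)$ of the transcript on the tree. □

**Corollary 1.** *Fix $0\le\delta<(3-\gamma)/2$ and one of the counts $m$ or $N_H$. Consider a crawler that, in every $(\gamma,a/8)$-model and from every seed lying whp in $G^*$, estimates this count within a factor $O(n^\delta)$ with probability at least $2/3$. In every $(\gamma,a)$-model with $\ell$ a sufficiently large constant multiple of $\log n$, and from every seed of weight $w$ with $\ell^{2/(3-\gamma)}\le w=o(L)$, its expected number of calls is $\Omega(Q)$.*

*Proof.* Otherwise, along a subsequence, it stops whp within $o(Q)$ calls. In the first model the count is at most $n^k$, so the output is $O(n^{k+\delta})$ with probability at least $2/3$. By Theorem 4, the same holds in the second model with probability at least $2/3-o(1)$.

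By Lemma 2, both seeds lie whp in the largest components. By Lemmas 2 and 3(a), the count in the second model is whp at least $n^{K(3-\gamma)/2}/\mathrm{polylog}$. If $K((3-\gamma)/2-\delta)>k+\delta$, the crawler fails there with probability at least $2/3-o(1)$. This is a contradiction. □

Theorem 3 holds with $a/8$ in place of $a$, so the two bounds match up to polylogarithmic factors.

## 7 Conclusion

In scale-free networks with independent edges and exponent $\gamma\in(2,3)$, counting edges, triangles or any larger fixed connected subgraph from a low-degree seed takes $n^{(\gamma-2)^2/(\gamma-1)}$ calls, up to polylogarithmic factors. Two known hubs remove the polynomial cost for subgraphs on at least three nodes.

The results are asymptotic, and we have not optimized the polylogarithmic factors or run experiments. The upper bounds rely on calls that return whole lists. APIs that return lists in pages, and subgraph counting in geometric network models, are not covered.

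## Appendix

### A Proof of Lemma 1

Each degree, the total number of edges, and each count in (b) is a sum $X$ of independent indicators. Chernoff's inequality gives
$$\Pr\big[X\notin[E[X]/2-t,\ 2E[X]+t]\big]\le2e^{-t/3}.$$

By (1), $E[d_v]\le Cw_v$, and the expected number of edges is $O(n)$. Since all weights are at least 1, we also have $E[d_v]\ge a(n-1)w_v/n$. The expectation of the count in (b) lies between $a^kz/4-k$ and $(2/a)^kz$.

There are $O(\ell n^k)$ variables in all. Take $t=C\ell$ and apply a union bound. □

### B Proof of Lemma 2

We use the following consequence of [21, Theorem 2]. Suppose that a graph on at most $n$ nodes has independent edges, and that its minimum expected degree divided by $\log n$ tends to infinity. Then whp the ordered eigenvalues of its normalized Laplacian are within $o(1)$ of those of the weighted graph with weights $p_{uv}$.

**The high-weight nodes.** Put $\theta=\ell^{2/(3-\gamma)}$ and $A=V(\theta)$. For distinct $u,v\in A$, we have $p_{uv}\ge aw_v\theta/n$. With (1), this shows that the expected degree of $v$ in $G[A]$ has order $w_v\theta^{2-\gamma}\ge\ell^2$.

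The walk with edge weights $p_{uv}$ on $A$ therefore moves from any node to any other with probability at least $c/|A|$. Any two rows of its transition matrix overlap in constant mass, so its spectral gap is at least $c$. By the quoted theorem, whp $G[A]$ also has spectral gap at least $c$. In particular it is connected. By Chernoff's inequality and Lemma 1(a), whp every $v\in A$ has degree at least $d_v/\mathrm{polylog}$ in $G[A]$.

**The remaining nodes.** Expose $G-A$. Whp its degrees are at most $d=C\theta$. Put $t=\lceil\ell^2\theta\rceil$.

Partition each component of $G-A$ with at least $t$ nodes into connected *pieces* of between $t$ and $(d+1)t$ nodes. To do so, root a spanning tree and repeatedly remove a minimal rooted subtree with at least $t$ nodes. Merge the final remainder into an adjacent piece.

Each node outside $A$ has a neighbor in $A$ with probability at least $c\theta^{2-\gamma}\ge c/\theta$. These events are independent of each other and of $G-A$. So a given piece has no edge to $A$ with probability at most $e^{-c\ell^2}$, and whp every piece has such an edge.

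Regard each smaller component of $G-A$ with an edge to $A$ as one more piece. All other components have fewer than $t$ nodes. Hence $G^*$ consists of $A$ and the pieces, and $m\ge|A|-1\ge n/\mathrm{polylog}$.

**The spectral gap.** Let $f$ be a function on $G^*$, and put $\mathcal E=\sum_{uv\in E(G^*)}(f(u)-f(v))^2$. After subtracting a constant from $f$, the spectral gap of $G[A]$ gives
$$\sum_{v\in A}d_vf(v)^2\le\mathrm{polylog}\cdot\mathcal E.$$

For each piece $S$, choose an edge from $S$ to some $u_S\in A$. Let $\mathcal E_S$ be the part of $\mathcal E$ coming from this edge and the edges inside $S$. For $v\in S$, Cauchy–Schwarz along a path gives
$$f(v)^2\le2f(u_S)^2+2|S|\,\mathcal E_S.$$

Each piece has polylog size and total degree. The edge sets of different pieces are disjoint, and each $u\in A$ serves at most $d_u$ pieces. Multiplying by $d_v$ and summing gives $\sum_vd_vf(v)^2\le\mathrm{polylog}\cdot\mathcal E$.

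Thus the lazy walk on $G^*$ has spectral gap $g\ge1/\mathrm{polylog}$. The standard bound $|P^j(u,v)/\pi(v)-1|\le2me^{-gj}$ gives a polylog mixing bound. □

### C Proof of Theorem 1

Let $X$ be a sum of independent $[0,1]$-valued variables. Then
$$\Pr\big[X\ge\Upsilon\text{ and }|X-E[X]|>\eta E[X]\big]\le2e^{-\eta^2\Upsilon/18}. \tag{6}$$
Indeed, if $E[X]\le\Upsilon/6$, then $\Pr[X\ge\Upsilon]\le2^{-\Upsilon}$. Otherwise the multiplicative Chernoff bound applies.

**Accuracy.** In round $r$, apply (6) to the sum $X$ for all of the at most $2^\ell(\ell+1)$ pairs $(h,x)$. Apply it also to each sum $X'$, conditionally on the selected node. For large $C_0$, the total failure probability over all rounds is at most $2^{-\ell-1}$.

Outside this event, (5) shows that any output lies between $m(1-\eta)/(1+\eta)^2$ and $m(1+\eta)/(1-\eta)^2$. This interval is contained in $(1\pm\epsilon)m$.

**Termination.** Write $\omega=\omega(G)$, and consider the first round with $s\ge16\Upsilon_r/\omega$. Let $x$ be the power of two in $(m/d_{\max},\,2m/d_{\max}]$. It is among the values tried. A node $h^*$ attaining $\omega$ has $F(h^*,x)/2m\ge\omega/2$.

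Except with probability $e^{-\Omega(\Upsilon_r)}$, the sum $X$ for $h^*$ is at least $s\omega/4\ge4\Upsilon_r$. The same then holds for the selected node $h$. Since its sum is accurate, $sF(h,x)/2m\ge3\Upsilon_r$.

Now $xd_h\le2m$, so (5) gives $E[X']\ge3\Upsilon_r$. Hence $X'\ge\Upsilon_r$, except with probability $e^{-\Omega(\Upsilon_r)}$, and the algorithm stops.

**Cost.** Taking $h$ of maximum degree shows that $\omega\ge d_{\max}/2m\ge2^{-\ell}$. So the stopping round has $r=O(\ell+\log(1/\epsilon))$ and $s=O(\Upsilon_r/\omega)$. A round costs $O(s(\tau\log(2/\epsilon)+\ell))$ calls, and these costs grow geometrically. □

### D Proof of Lemma 3

We first show that if a vector of scales $\mathbf x$ is not $\Lambda$-balanced, then
$$\mu(\mathbf x)\le\Lambda^{\gamma-3}\mu^*. \tag{7}$$
We multiply one coordinate $x_i$ by $\Lambda$. This multiplies $\nu(x_i)$ by $\Lambda^{1-\gamma}$ and decreases no other factor of $\mu$.

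- Suppose that $x_i<L/\Lambda$. Then $\Lambda x_i$ is a scale, and $\Lambda x_ix_j\le L\Delta=n$ for all $j$. Every edge of $H$ at $i$, including each edge to a leaf, gains a factor $\Lambda$. There are at least two such edges.
- Suppose that (B1) holds, and that $i$ has two inner neighbors $j$ with $x_ix_j<n/\Lambda^2$. Since $x_j\ge L/\Lambda$, we have $x_i<\Delta/\Lambda$, so $\Lambda x_i$ is a scale. Both edges gain a factor $\Lambda$.

In both cases $\mu$ grows by a factor of at least $\Lambda^{3-\gamma}$, which proves (7).

**Part (b).** The expected number of embeddings of weight type $\mathbf x$ is at most $C\mu(\mathbf x)$. Indeed, an inner node $i$ has at most $\nu(x_i)$ possible images, and an inner edge is present with probability at most $Cq(x_i,x_j)$. Summing over the image of a leaf attached to $i$ contributes at most $Cx_i$. There are $O(\ell^k)$ types, so (7) and Markov's inequality prove (b).

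**Part (a).** Setting every coordinate to the least scale that is at least $\sqrt n$ gives $\mu^*\ge cn^{(3-\gamma)/2}$.

Let $\mathbf x^*$ attain $\mu^*$. By (7), it is 2-balanced. Let $\bar x$ be the largest scale at most $\Delta/\ell^2$, and put $x_i=\min\{x_i^*,\bar x\}$. Then $x_i\ge x_i^*/(2\ell^2)$, so $\mu(\mathbf x)\ge\mu^*/\mathrm{polylog}$.

Order the inner nodes by decreasing $x_i^*$, followed by the leaves. For inner $j$, put
$$z_j=\nu(x_j)\prod_{i<j,\ ij\in E(H)}q(x_i,x_j).$$
For a leaf $j$ attached to $i$, put $z_j=x_i$. Then $\prod_jz_j=\mu(\mathbf x)$. We claim that every $z_j$ is at least $\ell^2$ for large $n$.

- For a leaf, $z_j\ge L/2$.
- If $j$ is inner and $x_j\ge\sqrt n$, all the factors $q$ equal 1. So $z_j\ge\nu(\bar x)\ge\ell^2$.
- If $j$ is inner and $x_j<\sqrt n$, then $x_j=x_j^*\ge L/2$. By (B2), all but at most one of the factors $q$ are at least $1/(8\ell^2)$. The remaining factor is at least $x_j^2/n$. So $z_j\ge x_j^{3-\gamma}/\mathrm{polylog}\ge\ell^2$.

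Now embed the nodes in this order, choosing the image of an inner node $j$ in $B(x_j)$ and the image of a leaf in $B(1)$. Apply Lemma 1(b) with $S$ equal to the images of the earlier neighbors of $j$. In the induced case, take $S'$ to be the other earlier images.

Whatever the previous choices, there are at least $cz_j-C\ell-k\ge cz_j/2$ valid images for $j$. This yields at least $c\mu(\mathbf x)\ge\mu^*/\mathrm{polylog}$ embeddings. Each is connected and contains a node of weight at least $L/2$, so it lies in $G^*$ by Lemma 2. □
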